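# A Short Convergence Proof for Policy-based Primal-Dual Methods in Concave CMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorems of Ying, Guo, Lee, Ding, Lavaei and Shen for constrained Markov decision processes whose objective and constraint are concave in the occupancy measure. Their variance-reduced primal-dual policy gradient method attains an average optimality gap and constraint violation of $\epsilon$ with $\widetilde{\mathcal O}(\epsilon^{-4})$ samples. With exact gradients the rate is $\mathcal O(T^{-1/3})$, or $\mathcal O(T^{-1/2})$ for a strongly concave objective. We give one short, self-contained proof of all three results, for the same algorithms and with the same or better constants. The optimization part consists of a gradient domination inequality and two telescoping sums. The stochastic part treats each variance-reduced estimator as a moving average of vectors with bounded second moment, so a single induction controls all of them.

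## 1. Introduction

In Reinforcement Learning (RL), the expected discounted reward is a linear function of the state-action occupancy measure. Tasks such as exploration and imitation call for concave functions of this measure instead [18]. When a safety requirement of the same form is added, the result is a Concave Constrained Markov Decision Process (Concave CMDP). It is a convex program in the occupancy measure, but not in the policy parameter.

Ying et al. [15, 16] proved that a Primal-Dual Policy Gradient method (PDPG) and its variance-reduced version (VR-PDPG) nevertheless converge globally. Table 1 lists their rates. The main result of [16] is the last row.

| Setting | Algorithm | Objective | Optimality gap and constraint violation | Proved here in |
|---|---|---|---|---|
| Exact | PDPG | Concave | $\mathcal O(T^{-1/3})$ | Theorem 4.3 |
| Exact | PDPG | Strongly concave | $\mathcal O(T^{-1/2})$ | Theorem 4.3 |
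| Sample-based | VR-PDPG | Concave | $\widetilde{\mathcal O}(T^{-1/4})$ | Theorem 4.6 |

*Table 1. The rates of [16] after $T$ iterations.*

The proof in [16], the only one we know, is long for two reasons. First, for each row of the table it builds an approximate contraction of the Lagrangian gap and tunes the contraction factor. Second, it treats the occupancy estimator, the increments of that estimator, and the gradient estimator by separate computations. These rest on a recursion lemma proved by integral comparison and integration by parts.

Our contributions are as follows.

- We replace the three contractions by one pointwise inequality (Lemma 3.1) and one deterministic lemma about arbitrary sequences (Lemma 4.2). No contraction factor or optimal multiplier appears.
- We bound both the error and the increments of a recursive estimator in one short lemma (Lemma 4.4). Applying it twice completes the variance analysis.
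- We recover the bounds of [16], including their dependence on the problem parameters, for every $T\ge1$ and under a weaker invertibility assumption. The smoothness, truncation and importance-weight estimates that [16] imports are also proved here.

Two points about the statement should be noted. The sample-based theorem in the arXiv version of [16] prints the momentum parameter as $\alpha_t=(t+1)^{-1}$, but its proof fixes $\alpha_t=(t+1)^{-1/2}$. We regard the first value as a misprint and use the second. Also, [16] assumes invertibility uniformly over all parameters, whereas we assume it only at the iterates. Appendix A explains why this matters.

### 1.1. Related work

**RL with general utilities.** The contraction argument goes back to [18], and the local invertibility assumption to [19]. Fatkhullin, He and Hu [10, Proposition 2] show that hidden convexity with a globally invertible map implies gradient domination, although their convergence proofs take another route. Lemma 3.1 is a local form of their observation. A related inequality for tabular policies appears in [5].

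**CMDP.** Bounding the dual regret on an interval determined by a Slater point is standard [13, 9], and [16] also does this. For linear utilities, Bai, Mondal and Aggarwal [3] obtain global guarantees from the average gradient norm of a Lagrangian with a slowly moving multiplier. We follow the same general plan. The recent works [11, 14] study different algorithms and obtain last-iterate guarantees. They also point out that the average violation used in [16], and here, permits cancellation between iterates.

**Variance reduction.** The recursion in VR-PDPG is STORM [7], in the nested, normalized form of Barakat, Fatkhullin and He [4]. The ascent inequality for normalized steps is in the style of [6]. Corrected averages appear in [2, 8], and a general STORM lemma for nested estimators appears in [17]. The shortcut here is that the correction, even after division by $\alpha_t$, has bounded second moment. This gives the error and the increments at once.

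### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[x]_+=\max\{x,0\}$, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Time averages are written $\operatorname{avg}[x_t]=\frac1T\sum_{t=0}^{T-1}x_t$. The projection onto $U$ is $\mathcal P_U$. The symbol $\lesssim$ hides only absolute constants.

### 1.3. Organization

Section 2 sets up the problem. Section 3 recalls the algorithms and states the gradient domination inequality. Section 4 contains the convergence results, and Section 5 concludes. Appendix A discusses the assumptions, and Appendix B contains the proofs.

## 2. Problem Formulation

**Concave CMDP.** Consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, initial distribution $\rho$, and discount factor $\gamma\in[0,1)$. Put $\Gamma=1/(1-\gamma)$. The occupancy measure of a policy $\pi$ is
$$\lambda^\pi(s,a)=\sum_{k\ge0}\gamma^k\,\mathbb P(s_k=s,\,a_k=a\mid\pi,\rho).$$
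We use the classical fact that the set $\Lambda$ of occupancy measures of stationary policies is convex and compact [1]. Its elements are nonnegative and sum to $\Gamma$, so its diameter is at most $\sqrt2\,\Gamma$.

For differentiable concave functions $f,g$ on $\mathbb R^{\mathcal S\times\mathcal A}$, the problem is
$$\max_{\lambda\in\Lambda}f(\lambda)\quad\text{s.t.}\quad g(\lambda)\ge0.\tag{2.1}$$
Let $\lambda^\star$ be a solution and put $f^\star=f(\lambda^\star)$. Let $M$ bound $|f|$ and $|g|$ on $\Lambda$.

**Policy parameterization.** Policies have the soft-max form $\pi_\theta(a|s)\propto\exp\psi(\theta;s,a)$ with $\theta\in\mathbb R^K$, and we write $\lambda(\theta)=\lambda^{\pi_\theta}$. For iterates $\theta_t$, put $f_t=f(\lambda(\theta_t))$ and $g_t=g(\lambda(\theta_t))$. The two performance measures are
$$\mathrm{Gap}=f^\star-\operatorname{avg}[f_t],\qquad \mathrm{Viol}=\big[-\operatorname{avg}[g_t]\big]_+.$$

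**Assumption 1 (Slater's condition).** Some $\widetilde\lambda=\lambda(\widetilde\theta)$ satisfies $g(\widetilde\lambda)\ge\xi>0$.

**Assumption 2 (Parameterization).**

**(I)** Each $\psi(\cdot\,;s,a)$ is twice differentiable, with $\|\nabla_\theta\psi\|\le M_1$ and $\|\nabla_\theta^2\psi\|\le M_2$.

**(II)** There is a constant $L_\lambda$ with the following property. For each iterate $\theta_t$ with $t<T$, and all sufficiently small $\varepsilon>0$, some $\theta'$ satisfies
$$\lambda(\theta')=(1-\varepsilon)\lambda(\theta_t)+\varepsilon\lambda^\star,\qquad\|\theta'-\theta_t\|\le\varepsilon L_\lambda\|\lambda^\star-\lambda(\theta_t)\|.$$

**Assumption 3 (Utility function).** For $\diamond\in\{f,g\}$ and all $\lambda,\lambda'$,
$$\|\nabla\diamond(\lambda)\|\le M_\lambda,\qquad\|\nabla\diamond(\lambda)-\nabla\diamond(\lambda')\|_\infty\le\ell_\lambda\|\lambda-\lambda'\|.$$

These assumptions are in force throughout. They follow from those of [16] (see Appendix A), where $M_1,M_2$ are called $M_{\pi,1},M_{\pi,2}$.

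### 2.1. The Lagrangian

Let $L(\lambda,\mu)=f(\lambda)+\mu g(\lambda)$. As in [16], the multiplier is restricted to
$$U=[0,C_0],\qquad C_0=1+\frac{M-f(\widetilde\lambda)}{\xi}\ge1.$$
Along iterates $(\theta_t,\mu_t)$ we track the gradient, the primal improvement and the Lagrangian shortfall:
$$G_t=\nabla_\theta L(\lambda(\theta_t),\mu_t),\qquad I_t=L(\lambda(\theta_{t+1}),\mu_t)-L(\lambda(\theta_t),\mu_t),\qquad\Delta_t=[f^\star-f_t-\mu_tg_t]_+.$$

## 3. Primal-Dual Policy Search

Both algorithms of [16] use the dual update
$$\mu_0=0,\qquad\mu_{t+1}=\mathcal P_U(\mu_t-\eta_\mu\widehat g_t),\tag{3.1}$$
where $\widehat g_t$ is the available value of the constraint. PDPG takes $\widehat g_t=g_t$ and $\theta_{t+1}=\theta_t+\eta_\theta G_t$.

### 3.1. The Variance-Reduced Algorithm

For a trajectory $\tau=(s_k,a_k)_{k<H}$ and a reward vector $r$, define
$$S_k(\theta)=\sum_{j=0}^k\nabla_\theta\log\pi_\theta(a_j|s_j),\qquad\widehat\lambda(\tau)=\sum_{k<H}\gamma^k\mathbf 1_{(s_k,a_k)},\qquad\widehat d(\tau,\theta,r)=\sum_{k<H}\gamma^kr(s_k,a_k)S_k(\theta).$$

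**Algorithm 1 (VR-PDPG [16]).** For $t=0,\dots,T-1$, perform the following steps, with $\diamond$ ranging over $\{f,g\}$.

1. Sample $\tau_t$ of length $H$ under $\pi_{\theta_t}$. If $t\ge1$, let $w_t=\prod_{k<H}\pi_{\theta_{t-1}}(a_k|s_k)/\pi_{\theta_t}(a_k|s_k)$.
2. Estimate the occupancy measure by $\lambda_0=\widehat\lambda(\tau_0)$ and, for $t\ge1$,
$$\lambda_t=\widehat\lambda(\tau_t)+(1-\alpha_t)\big[\lambda_{t-1}-w_t\widehat\lambda(\tau_t)\big].$$
Put $r_{\diamond,t}=\nabla\diamond(\lambda_t)$, with the conventions $\lambda_{-1}=\lambda_0$ and $r_{\diamond,-1}=r_{\diamond,0}$.
3. Estimate the gradients by $d_{\diamond,0}=\widehat d(\tau_0,\theta_0,r_{\diamond,0})$ and, for $t\ge1$,
$$d_{\diamond,t}=\widehat d(\tau_t,\theta_t,r_{\diamond,t-1})+(1-\alpha_t)\big[d_{\diamond,t-1}-w_t\widehat d(\tau_t,\theta_{t-1},r_{\diamond,t-2})\big].$$
4. Put $d_t=d_{f,t}+\mu_td_{g,t}$ and $\theta_{t+1}=\theta_t+\eta_\theta d_t/\|d_t\|$. If $d_t=0$, keep $\theta_{t+1}=\theta_t$.
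5. Apply (3.1) with $\widehat g_t=g(\lambda_t)$.

### 3.2. Hidden Concavity as Gradient Domination

Letting $\varepsilon\to0$ in Assumption 2(II) gives an inequality at a single point. It is the only consequence of that assumption we need.

**Lemma 3.1 (Gradient domination).** *Let $\kappa=\sqrt2\,\Gamma L_\lambda$. Then $\Delta_t\le\kappa\|G_t\|$. If $f$ is $\sigma$-strongly concave on $\Lambda$, then also $\Delta_t\le L_\lambda^2\|G_t\|^2/(2\sigma)$.*

## 4. Convergence Analysis

We first record some elementary estimates. Let $\lambda_H(\theta)$ be the series for $\lambda(\theta)$ truncated to $k<H$. Let $J(\theta)$ and $J_H(\theta)$ be the Jacobians of $\lambda(\theta)$ and $\lambda_H(\theta)$.

**Lemma 4.1.** *The following hold for all $\theta,\theta',r,\tau$.*

**(I)** *If $\tau$ is sampled under $\pi_\theta$, then $\mathbb E\widehat\lambda(\tau)=\lambda_H(\theta)$ and $\mathbb E\widehat d(\tau,\theta,r)=J_H(\theta)^\top r$.*

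**(II)** *We have $\|\widehat\lambda(\tau)\|\le\Gamma$. Each of $\widehat d(\tau,\theta,r)$, $J_H(\theta)^\top r$ and $J(\theta)^\top r$ has norm at most $2M_1\Gamma^2\|r\|_\infty$. Moreover,*
$$\|\widehat d(\tau,\theta,r)-\widehat d(\tau,\theta',r)\|\le2(M_1^2+M_2)\Gamma^2\|r\|_\infty\|\theta-\theta'\|.$$

**(III)** *We have $\|\lambda(\theta)-\lambda_H(\theta)\|\le\Gamma\gamma^H$ and $\|(J(\theta)-J_H(\theta))^\top r\|\le8M_1\Gamma^2\gamma^{H/2}\|r\|_\infty$.*

**(IV)** *The functions $f(\lambda(\theta))$ and $g(\lambda(\theta))$ have $\ell_\theta$-Lipschitz gradients, where one may take*
$$\ell_\theta=4\ell_\lambda M_1^2\Gamma^4+8M_\lambda M_1^2\Gamma^3+2M_\lambda(M_1^2+M_2)\Gamma^2.$$

This is the constant used in [16, 19], and any other valid $\ell_\theta$ works equally well below. Put $\ell=(1+C_0)\ell_\theta$. Then $\theta\mapsto L(\lambda(\theta),\mu)$ is $\ell$-smooth for every $\mu\in U$.

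The next lemma contains the whole primal-dual argument. It is deterministic and does not depend on how the policies are chosen.

**Lemma 4.2.** *Let $\theta_0,\dots,\theta_T$ and $\widehat g_0,\dots,\widehat g_{T-1}$ be arbitrary, and let $\mu_t$ follow (3.1). Then*
$$\operatorname{avg}[I_t]\le\frac{2M}{T}+2M\eta_\mu\operatorname{avg}\big[|\widehat g_t|\big].\tag{4.1}$$
*Moreover, with $R=\operatorname{avg}\big[\Delta_t+\tfrac{\eta_\mu}2\widehat g_t^{\,2}+C_0|\widehat g_t-g_t|\big]$,*
$$\mathrm{Gap}\le R,\qquad\mathrm{Viol}\le R+\frac{C_0^2}{2\eta_\mu T}.\tag{4.2}$$

Each theorem now follows in the same way. A large gradient forces a large improvement $I_t$, so (4.1) bounds the average gradient. Lemma 3.1 then bounds the average shortfall, and (4.2) concludes.

### 4.1. Exact setting

**Theorem 4.3 (Exact setting).** *Run PDPG for $T\ge1$ iterations with $\eta_\theta=1/\ell$.*

**(I)** *If $\eta_\mu=T^{-2/3}$, then $\mathrm{Gap}\le B_1$ and $\mathrm{Viol}\le B_1+C_0^2/(2T^{1/3})$, where*
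$$B_1=\frac{2M+M^2/2}{T^{2/3}}+\frac{(1+C_0)\ell_\theta L_\lambda^2}{(1-\gamma)^2T^{1/3}}+\frac{2M^2}{T^{1/3}}.$$

**(II)** *If $f$ is $\sigma$-strongly concave on $\Lambda$ and $\eta_\mu=T^{-1/2}$, then $\mathrm{Gap}\le B_2$ and $\mathrm{Viol}\le B_2+C_0^2/(2\sqrt T)$, where*
$$B_2=\frac{QM}{T}+\Big(Q+\frac12\Big)\frac{M^2}{\sqrt T},\qquad Q=\frac{2(1+C_0)\ell_\theta L_\lambda^2}{\sigma}.$$

Part (I) is the bound of [16] with its middle term halved. The bound of [16] for part (II) is $B_2$ with $Q$ replaced by a quantity $1/\tilde\varepsilon\ge1+Q$, and with an extra factor $2+C_0$ in the first term. Thus Theorem 4.3 implies both exact-setting bounds of [16].

### 4.2. Sample-based setting

From now on, the parameters are
$$\eta_\theta=T^{-1/2},\qquad\eta_\mu=T^{-3/4},\qquad\alpha_t=(t+1)^{-1/2},\tag{4.3}$$
and $H\ge1$ is an integer with $\gamma^H\le T^{-1/2}$. For example, one may round $\frac12\log_{1/\gamma}T$ up to a positive integer.

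Let $W$ be an upper bound on the weights $w_t$. The value $W=\exp(2M_1H\eta_\theta)$ always works (see Appendix B.6). The constants of [16] are
$$C_w=H(W+1)\big[(8H+2)M_1^2+2M_2\big],\qquad C_\lambda=\Gamma^2(1+C_w),$$
$$C_e=\Gamma^2\Big(\sqrt{M_\lambda^2\big[(1+C_w)M_1^2+(M_1^2+M_2)^2\big]+M_1^2\ell_\lambda^2C_\lambda}+M_1\ell_\lambda\sqrt{C_\lambda}\Big).$$

Steps 2 and 3 of Algorithm 1 are both instances of the recursion in the next lemma.

**Lemma 4.4 (Recursive estimators).** *Let $A_t,B_t,m_t$ be random vectors adapted to a filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Define*
$$u_0=A_0,\qquad u_t=A_t+(1-\alpha_t)(u_{t-1}-B_t).$$
*Suppose that $\|A_0\|_{L^2}\le a$ and $\|m_0\|_{L^2}\le a$, and that for $1\le t<T$,*
$$\mathbb E_{t-1}A_t=m_t,\qquad\mathbb E_{t-1}B_t=m_{t-1},\qquad\|A_t\|_{L^2}\le a,\qquad\|A_t-B_t\|_{L^2}\le c\,\alpha_t.$$
*Then, with $b=2a+c$,*
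$$\|u_t-m_t\|_{L^2}\le b\sqrt{\alpha_t}\quad(0\le t<T),\qquad\|u_t-u_{t-1}\|_{L^2}\le2b\,\alpha_t\quad(1\le t<T).$$

We apply the lemma first to $\lambda_t$. Its second conclusion says that the rewards $r_{\diamond,t}$ move slowly, which is the hypothesis needed to apply it to $d_{\diamond,t}$.

**Lemma 4.5.** *For $0\le t<T$ and $\diamond\in\{f,g\}$, Algorithm 1 satisfies*
$$\|\lambda_t-\lambda(\theta_t)\|_{L^2}\le4\sqrt{C_\lambda\alpha_t},\qquad\|d_{\diamond,t}-\nabla_\theta\diamond(\lambda(\theta_t))\|_{L^2}\le35\,C_e\sqrt{\alpha_t}.$$

**Theorem 4.6 (Sample-based setting).** *For every $T\ge1$, VR-PDPG with the parameters above satisfies*
$$\mathbb E[\mathrm{Gap}]\lesssim\Big[C_0M_\lambda\sqrt{C_\lambda}+\frac{C_0L_\lambda C_e+L_\lambda M^2}{1-\gamma}\Big]\frac1{T^{1/4}}+\mathcal E_T,$$
$$\mathbb E[\mathrm{Viol}]\lesssim\Big[C_0^2+C_0M_\lambda\sqrt{C_\lambda}+\frac{C_0L_\lambda C_e+L_\lambda M^2}{1-\gamma}\Big]\frac1{T^{1/4}}+\mathcal E_T,$$
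*where the higher-order remainder is*
$$\mathcal E_T=\frac{\Gamma L_\lambda\big(M+MM_\lambda\sqrt{C_\lambda}+\ell\big)}{T^{1/2}}+\frac{M^2}{T^{3/4}}+\frac{M_\lambda^2C_\lambda}{T^{5/4}}.$$

The bracketed coefficients are exactly those of [16], whose notation suppresses higher-order terms. With $H=\mathcal O(\log T)$, the bound $W$ can be taken independent of $T$, and $C_w=\mathcal O(\log^2T)$. For fixed problem constants, including $L_\lambda$, accuracy $\epsilon$ therefore requires $TH=\widetilde{\mathcal O}(\epsilon^{-4})$ samples.

## 5. Conclusion

The exact and sample-based theorems of [16] follow from gradient domination, two telescoping sums and one lemma on moving averages. The zero-violation result of [16] is obtained there by applying the exact theorem to a shifted constraint, and we have not revisited that deduction. A natural remaining question is how $L_\lambda$ behaves along the iterates for concrete policy classes.

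## References

[1] E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

[2] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.

[3] Q. Bai, W. U. Mondal and V. Aggarwal. Learning general parameterized policies for infinite horizon average reward constrained MDPs via primal-dual policy gradient algorithm. arXiv:2402.02042.

[4] A. Barakat, I. Fatkhullin and N. He. Reinforcement learning with general utilities: simpler variance reduction and large state-action space. ICML, 2023.

[5] A. Barakat, S. Chakraborty, P. Yu, P. Tokekar and A. S. Bedi. On the global optimality of policy gradient methods in general utility reinforcement learning. NeurIPS, 2025.

[6] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[7] A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

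[8] T. Dahan and K. Y. Levy. $\mu^2$-SGD: stable stochastic optimization via a double momentum mechanism. arXiv:2304.04172.

[9] D. Ding, K. Zhang, J. Duan, T. Başar and M. R. Jovanović. Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs. arXiv:2206.02346.

[10] I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[11] I. Fatkhullin, N. He, G. Lan and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626.

[12] A. Naskar, S. Ganesh, N. Saxena, W. U. Mondal and V. Aggarwal. Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297.

[13] A. Nedić and A. Ozdaglar. Subgradient methods for saddle-point problems. *J. Optim. Theory Appl.* 142, 2009.

[14] F. Wolf, I. Fatkhullin and N. He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144.

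[15] D. Ying, M. A. Guo, Y. Ding, J. Lavaei and Z.-J. M. Shen. Policy-based primal-dual methods for convex constrained Markov decision processes. AAAI, 2023.

[16] D. Ying, M. A. Guo, H. Lee, Y. Ding, J. Lavaei and Z.-J. M. Shen. Policy-based primal-dual methods for concave CMDP with variance reduction. *J. Artif. Intell. Res.*, 2025. arXiv:2205.10715.

[17] H. Yuan and W. Hu. Stochastic recursive momentum method for non-convex compositional optimization. arXiv:2006.01688.

[18] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. NeurIPS, 2020.

[19] J. Zhang, C. Ni, Z. Yu, C. Szepesvári and M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS, 2021.

# Supplementary Materials

## Appendix A. Discussion of Assumption 2

**The assumptions of [16] imply ours.** Assumptions 1, 2(I) and 3 are taken from [16]. That paper also assumes the following:

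- The policies $\pi_\theta$ are dense among all policies, and the measures $\lambda(\theta)$ are dense in $\Lambda$.
- The parameterized problem has a solution $\theta^\star$.
- At every $\theta$, the map $\lambda(\cdot)$ has an $L_\lambda$-Lipschitz local inverse. Its domain contains $(1-\varepsilon)\lambda(\theta)+\varepsilon\lambda(\theta^\star)$ for all $\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon>0$ does not depend on $\theta$.

Under these conditions $\lambda(\theta^\star)$ solves (2.1). Indeed, a better feasible point could be moved slightly toward $\widetilde\lambda$, which keeps it better and makes it strictly feasible. A nearby $\lambda(\theta)$ would then contradict the optimality of $\theta^\star$. So we may take $\lambda^\star=\lambda(\theta^\star)$, and the local inverse supplies the point $\theta'$ in Assumption 2(II).

**Why we assume less.** Read literally, the three conditions cannot hold together with Assumption 2(I) when $|\mathcal A|\ge2$. Fix $(s,a)$ with $\rho(s)>0$, so that $\lambda(\theta^\star;s,a)>0$, and let $\varepsilon=\min\{\bar\varepsilon,1\}$. Every $\theta$ has some $\theta'$ within distance $\kappa$ such that
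$$\varepsilon\lambda(\theta^\star;s,a)\le\lambda(\theta';s,a)\le\Gamma\pi_{\theta'}(a|s)\le\Gamma e^{2M_1\kappa}\pi_\theta(a|s).$$
The last step uses the score bound in Appendix B.2. Thus $\pi_\theta(a|s)$ is bounded away from zero, contradicting density. A related obstruction to uniform gradient domination is given in [12, Theorem 3.5]. Our proofs make no use of this inconsistency.

**Assumption 2 can be satisfied.** Take the tabular soft-max policy and a distribution $\rho$ with full support. A point $\lambda'\in\Lambda$ near $\lambda(\theta)$ equals $\lambda(\theta')$ for
$$\theta'_{sa}=\theta_{sa}+\log\frac{\lambda'(s,a)}{\sum_{a'}\lambda'(s,a')}-\log\pi_\theta(a|s).$$
This expression is smooth in $\lambda'$, and its derivative at $\lambda(\theta)$ is bounded when $\theta$ ranges over a bounded set. For fixed $T$ only finitely many iterates are possible, so Assumption 2(II) holds with a finite $L_\lambda$. The constant is independent of $T$ if the iterates stay in a fixed bounded set. Otherwise it may grow with $T$.

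## Appendix B. Supplementary Materials for Sections 3 and 4

### B.1. Proof of Lemma 3.1

Let $z=\lambda^\star-\lambda(\theta_t)$. Assumption 2(II) and differentiability in $\theta$ give
$$L(\lambda(\theta_t)+\varepsilon z,\mu_t)-L(\lambda(\theta_t),\mu_t)=\langle G_t,\theta'-\theta_t\rangle+o(\varepsilon)\le\varepsilon L_\lambda\|z\|\|G_t\|+o(\varepsilon).$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $\langle\nabla_\lambda L(\lambda(\theta_t),\mu_t),z\rangle\le L_\lambda\|z\|\|G_t\|$.

Feasibility of $\lambda^\star$ gives $f^\star\le L(\lambda^\star,\mu_t)$. Concavity of $L(\cdot,\mu_t)$, with $\sigma=0$ in the merely concave case, therefore gives
$$f^\star-f_t-\mu_tg_t\le L_\lambda\|z\|\|G_t\|-\tfrac\sigma2\|z\|^2.$$
For the first claim, use $\|z\|\le\sqrt2\,\Gamma$. For the second, maximize the right side over $\|z\|$. ∎

### B.2. Proof of Lemma 4.1

Differentiating the soft-max formula gives
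$$\nabla\log\pi_\theta=\nabla\psi-\mathbb E\nabla\psi,\qquad\nabla^2\log\pi_\theta=\nabla^2\psi-\mathbb E\nabla^2\psi-\operatorname{Cov}(\nabla\psi),$$
where the moments are over $\pi_\theta(\cdot|s)$. These have norms at most $2M_1$ and $2(M_1^2+M_2)$, respectively. Hence
$$\|S_k\|\le2M_1(k+1),\qquad\|\nabla S_k\|\le2(M_1^2+M_2)(k+1).$$

The probability $p_\theta$ of a path $(s_j,a_j)_{j\le k}$ satisfies $\nabla p_\theta=p_\theta S_k$. Differentiating term by term,
$$J(\theta)^\top r=\sum_{k\ge0}\gamma^k\,\mathbb E[r(s_k,a_k)S_k],\qquad\nabla_\theta^2\langle r,\lambda(\theta)\rangle=\sum_{k\ge0}\gamma^k\,\mathbb E\big[r(s_k,a_k)(S_kS_k^\top+\nabla S_k)\big].$$
This is justified because both series converge uniformly. The same formulas hold for $\lambda_H$, with the sums restricted to $k<H$.

Part (I) is now immediate, and (II) follows from $\sum_k(k+1)\gamma^k=\Gamma^2$. Part (III) follows from $\sum_{k\ge H}\gamma^k=\Gamma\gamma^H$ and
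$$\sum_{k\ge H}(k+1)\gamma^k\le\gamma^{H/2}(1-\sqrt\gamma)^{-2}\le4\Gamma^2\gamma^{H/2}.$$

For (IV), the inequality $\sum_k(k+1)^2\gamma^k\le2\Gamma^3$ bounds the Hessian above by $\big(8M_1^2\Gamma^3+2(M_1^2+M_2)\Gamma^2\big)\|r\|_\infty$. By (II), the map $\lambda(\cdot)$ is $2M_1\Gamma^2$-Lipschitz. With $r=\nabla\diamond(\lambda(\theta))$ and $r'=\nabla\diamond(\lambda(\theta'))$, the difference of the two gradients is
$$J(\theta)^\top(r-r')+(J(\theta)-J(\theta'))^\top r'.$$
By these bounds and Assumption 3, its norm is at most $\ell_\theta\|\theta-\theta'\|$. ∎

### B.3. Proof of Lemma 4.2

Since $\mu_0=0$, summation by parts gives
$$\sum_{t<T}I_t=f_T-f_0+\sum_{t<T}\mu_t(g_{t+1}-g_t)=f_T-f_0+\sum_{t<T}(\mu_{t+1}-\mu_t)(g_T-g_{t+1}).$$
Now (4.1) follows from $|\mu_{t+1}-\mu_t|\le\eta_\mu|\widehat g_t|$ and $|f_t|,|g_t|\le M$.

Next, fix $\mu\in U$. The projection is nonexpansive, so
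$$(\mu_t-\mu)\widehat g_t\le\frac{(\mu_t-\mu)^2-(\mu_{t+1}-\mu)^2}{2\eta_\mu}+\frac{\eta_\mu}2\widehat g_t^{\,2}.$$
Also, $f^\star-f_t-\mu g_t\le\Delta_t+(\mu_t-\mu)\widehat g_t+C_0|\widehat g_t-g_t|$. Averaging over $t$ gives
$$\mathrm{Gap}-\mu\operatorname{avg}[g_t]\le R+\frac{\mu^2}{2\eta_\mu T}.\tag{B.1}$$
Taking $\mu=0$ bounds the gap.

For the violation, we may assume $v=-\operatorname{avg}[g_t]>0$, since $R\ge0$. By concavity of $g$, the point
$$\frac{\xi\operatorname{avg}[\lambda(\theta_t)]+v\widetilde\lambda}{\xi+v}\in\Lambda$$
is feasible. Concavity of $f$ then gives $\xi\operatorname{avg}[f_t]+vf(\widetilde\lambda)\le(\xi+v)f^\star$. Hence
$$-\mathrm{Gap}\le\frac{f^\star-f(\widetilde\lambda)}{\xi}\,v\le(C_0-1)v.$$
Thus $v\le\mathrm{Gap}+C_0v$, which is the left side of (B.1) at $\mu=C_0$. ∎

### B.4. Proof of Theorem 4.3 (Exact Setting)

Smoothness gives $I_t\ge\|G_t\|^2/(2\ell)$. Since $\widehat g_t=g_t$ and $|g_t|\le M$, Lemma 4.2 yields
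$$\operatorname{avg}\Big[\frac{\|G_t\|^2}{2\ell}\Big]\le P:=\frac{2M}T+2\eta_\mu M^2,\qquad R\le\operatorname{avg}[\Delta_t]+\frac{\eta_\mu M^2}2.$$

In case (I), Lemma 3.1 and Young's inequality give
$$\Delta_t\le T^{1/3}\frac{\|G_t\|^2}{2\ell}+\frac{\ell\kappa^2}{2T^{1/3}}.$$
So $\operatorname{avg}[\Delta_t]\le T^{1/3}P+\ell\Gamma^2L_\lambda^2T^{-1/3}$, and $R\le B_1$.

In case (II), Lemma 3.1 gives $\operatorname{avg}[\Delta_t]\le QP/2$, and so $R\le B_2$. In both cases (4.2) finishes the proof. ∎

### B.5. Proof of Lemma 4.4

For $t\ge1$, put $X_t=A_t+(\alpha_t^{-1}-1)(A_t-B_t)$. Then
$$u_t=(1-\alpha_t)u_{t-1}+\alpha_tX_t,\qquad\|X_t\|_{L^2}\le a+c\le b.$$
Thus $u_t$ is a convex combination of $A_0,X_1,\dots,X_t$, and $\|u_t\|_{L^2}\le b$. The increment bound follows from $u_t-u_{t-1}=\alpha_t(X_t-u_{t-1})$.

Since $\alpha_t\mathbb E_{t-1}X_t=m_t-(1-\alpha_t)m_{t-1}$, the error $e_t=u_t-m_t$ satisfies
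$$e_t=(1-\alpha_t)e_{t-1}+\alpha_t(X_t-\mathbb E_{t-1}X_t).$$
The two terms are orthogonal in $L^2$, and centering does not increase the second moment of $X_t$. We have $\|e_0\|_{L^2}\le2a\le b$, so by induction
$$\mathbb E\|e_t\|^2\le\big[(1-\alpha_t)^2\alpha_{t-1}+\alpha_t^2\big]b^2\le\alpha_tb^2.$$
The last step uses $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, which is equivalent to $\sqrt{t+1}-1\le\sqrt t$. ∎

### B.6. Proof of Lemma 4.5

Let $\mathcal F_t=\sigma(\tau_0,\dots,\tau_t)$. For $t<T$, both $\eta_\theta$ and $\gamma^H$ are at most $\alpha_t$.

*The weights.* The weight $w_t$ is the likelihood ratio of $\tau_t$ under $\theta_{t-1}$ and $\theta_t$. Multiplying by it therefore turns conditional expectations under $\pi_{\theta_t}$ into expectations under $\pi_{\theta_{t-1}}$. In particular $\mathbb Ew_t=1$, so $\mathbb Ew_t^2\le W$.

The score bound gives $|\log w_t|\le2M_1H\eta_\theta$. By the mean value theorem, $|1-w_t|\le\max\{1,w_t\}|\log w_t|$. Hence
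$$\mathbb E(1-w_t)^2\le4(1+W)M_1^2H^2\eta_\theta^2\le C_w\alpha_t^2.\tag{B.2}$$

*The occupancy estimator.* Apply Lemma 4.4 with
$$A_t=\widehat\lambda(\tau_t),\qquad B_t=w_t\widehat\lambda(\tau_t),\qquad m_t=\lambda_H(\theta_t).$$
By Lemma 4.1 and (B.2), its hypotheses hold with $a=\Gamma$ and $c=\Gamma\sqrt{C_w}$, so $b\le3\sqrt{C_\lambda}$. Adding the truncation error $\Gamma\gamma^H$ gives, for $0\le t<T$,
$$\|\lambda_t-\lambda(\theta_t)\|_{L^2}\le4\sqrt{C_\lambda\alpha_t},\qquad\|\lambda_t-\lambda_{t-1}\|_{L^2}\le6\sqrt{C_\lambda}\,\alpha_t.\tag{B.3}$$

*The gradient estimator.* Drop the subscript $\diamond$ from $r_{\diamond,t}$, and note that $\|r_t\|_\infty\le M_\lambda$. By the definition of $C_e$, each of
$$\Gamma^2M_\lambda M_1\sqrt{1+C_w},\qquad\Gamma^2M_\lambda(M_1^2+M_2),\qquad2\Gamma^2M_1\ell_\lambda\sqrt{C_\lambda}$$
is at most $C_e$. Apply Lemma 4.4 with
$$A_t=\widehat d(\tau_t,\theta_t,r_{t-1}),\qquad B_t=w_t\widehat d(\tau_t,\theta_{t-1},r_{t-2}),\qquad m_t=J_H(\theta_t)^\top r_{t-1}.$$
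For $t\ge1$, the parameters and rewards here are $\mathcal F_{t-1}$-measurable, so the conditional means are as required. Lemma 4.1(II) allows $a=2C_e$. Since $\widehat d$ is linear in the reward,
$$
\begin{aligned}
A_t-B_t={}&\big[\widehat d(\tau_t,\theta_t,r_{t-1})-\widehat d(\tau_t,\theta_{t-1},r_{t-1})\big]\\
&+\widehat d(\tau_t,\theta_{t-1},r_{t-1}-r_{t-2})+(1-w_t)\,\widehat d(\tau_t,\theta_{t-1},r_{t-2}).
\end{aligned}
$$
We bound the three terms in $L^2$ using Lemma 4.1(II):

- The first is at most $2C_e\alpha_t$, because $\|\theta_t-\theta_{t-1}\|\le\alpha_t$.
- The second is at most $6C_e\alpha_{t-1}\le9C_e\alpha_t$, by Assumption 3 and (B.3).
- The third is at most $2C_e\alpha_t$, by (B.2).

Thus $c=13C_e$ is admissible, and $\|d_{\diamond,t}-m_t\|_{L^2}\le17C_e\sqrt{\alpha_t}$.

Finally, with $r=\nabla\diamond(\lambda(\theta_t))$,
$$m_t-\nabla_\theta\diamond(\lambda(\theta_t))=J_H(\theta_t)^\top(r_{t-1}-r)+(J_H(\theta_t)-J(\theta_t))^\top r.$$
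By (B.3), $\|\lambda_{t-1}-\lambda(\theta_t)\|_{L^2}\le10\sqrt{C_\lambda\alpha_t}$, so the first term is at most $10C_e\sqrt{\alpha_t}$ in $L^2$. The second is at most $8C_e\sqrt{\alpha_t}$ by Lemma 4.1(III). The three contributions sum to $35C_e\sqrt{\alpha_t}$. ∎

### B.7. Proof of Theorem 4.6 (Sample-based Setting)

Put $N=M_\lambda\sqrt{C_\lambda}$. Lemma 4.5 gives $\|\widehat g_t-g_t\|_{L^2}\le4N\sqrt{\alpha_t}$ and $\mathbb E\|d_t-G_t\|\le35(1+C_0)C_e\sqrt{\alpha_t}$. Since $\operatorname{avg}[\sqrt{\alpha_t}]\le\frac43T^{-1/4}$ and $\operatorname{avg}[\alpha_t]\le2T^{-1/2}$, it follows that
$$
\begin{aligned}
\mathbb E\operatorname{avg}\big[\|d_t-G_t\|\big]&\lesssim C_0C_eT^{-1/4},&\qquad\mathbb E\operatorname{avg}\big[|\widehat g_t-g_t|\big]&\lesssim NT^{-1/4},\\
\mathbb E\operatorname{avg}\big[|\widehat g_t|\big]&\lesssim M+NT^{-1/4},&\mathbb E\operatorname{avg}\big[\widehat g_t^{\,2}\big]&\lesssim M^2+N^2T^{-1/2}.
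\end{aligned}\tag{B.4}
$$

If $d_t\ne0$, then $\langle G_t,d_t/\|d_t\|\rangle\ge\|d_t\|-\|d_t-G_t\|\ge\|G_t\|-2\|d_t-G_t\|$. Smoothness therefore gives
$$I_t\ge\eta_\theta\big(\|G_t\|-2\|d_t-G_t\|\big)-\frac{\ell\eta_\theta^2}2.$$
This also holds when $d_t=0$, because then $I_t=0$ and the right side is nonpositive. Combining it with (4.1),
$$\operatorname{avg}\big[\|G_t\|\big]\le\frac{2M}{\eta_\theta T}+\frac{2M\eta_\mu}{\eta_\theta}\operatorname{avg}\big[|\widehat g_t|\big]+2\operatorname{avg}\big[\|d_t-G_t\|\big]+\frac{\ell\eta_\theta}2.$$

By Lemma 3.1, (4.3) and (B.4),
$$\mathbb E\operatorname{avg}[\Delta_t]\lesssim\Gamma L_\lambda\Big[\frac{M^2+C_0C_e}{T^{1/4}}+\frac{M+MN+\ell}{T^{1/2}}\Big].$$
The other two terms of $R$ are also bounded by (B.4), so
$$\mathbb E[R]\lesssim\frac{C_0N+\Gamma L_\lambda(C_0C_e+M^2)}{T^{1/4}}+\mathcal E_T.$$
Since $\eta_\mu T=T^{1/4}$, taking expectations in (4.2) proves both bounds. ∎
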